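\documentclass[12pt]{amsproc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}
\title[Stochastic Bregman--Krasnosel'skii--Mann Iterations]
{Stochastic Krasnosel'skii--Mann Iterations with Bregman Distances: Counterexamples and a Short Proof of a Corrected Theorem}
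\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hashemi Sababe and Lotfali Ghasab state that a Bregman version of the stochastic Krasnosel'skii--Mann (SKM) iteration converges almost surely to a fixed point of a nonexpansive map on a reflexive Banach space, with vanishing Bregman residual. We show that both assertions are false, even for a linear contraction of the Euclidean plane without noise. We then give a short proof of a corrected theorem, in which the map is compatible with the Bregman distance and the noise is added in the dual space under a summability condition. The residual vanishes almost surely for every uniformly convex Legendre function on a reflexive space. The iterates converge in finite dimensions, and weakly in general under two standard conditions. The only martingale results needed are Doob's convergence theorem and maximal inequality.
\end{abstract}

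\maketitle

\section{Introduction}

A fixed point of a nonexpansive operator $\hbar$ is often computed by the Krasnosel'skii--Mann (KM) scheme \cite{Kra,Mann}
\[
\zeta_{n+1}=(1-\alpha_n)\zeta_n+\alpha_n\hbar(\zeta_n).
\]
To adapt it to a non-Euclidean geometry, one can average the gradients of a Legendre function $\vartheta$. This idea goes back to Censor and Reich \cite{CR}. Deterministic convergence theorems in Banach spaces were proved in \cite{MT,KT}, for maps that do not increase the Bregman distance to their fixed points. Stochastic KM iterations were analyzed by Combettes and Pesquet \cite{CP} and by Cortild, Cartis and Peypouquet \cite{CCP} in Hilbert spaces, and by Bravo and Cominetti \cite{BC} in finite-dimensional normed spaces. For stochastic mirror descent and related Bregman methods, see \cite{ZMBBG,UBB}.

Recently, Hashemi Sababe and Lotfali Ghasab \cite{HL} considered the scheme
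\begin{equation}\label{eq:original}
\zeta_{n+1}=\nabla\vartheta^*\bigl((1-\alpha_n)\nabla\vartheta(\zeta_n)+\alpha_n\nabla\vartheta(\hbar(\zeta_n)+\mho_{n+1})\bigr)
\end{equation}
with martingale-difference noise $(\mho_n)$. (We shift the noise index so that the iterates are adapted.) Their main result \cite[Theorem~3.3]{HL} asserts that, under assumptions (A1)--(A4) below, $\zeta_n$ converges almost surely to a fixed point and $D_\vartheta(\zeta_n,\hbar(\zeta_n))\to0$.

\emph{That statement is false, so it cannot be proved at full strength.} On the real line take $\vartheta=\cosh$, $\hbar\equiv1$, $\zeta_0=0$, $\alpha_n=1/(n+2)$, and independent fair signs $\mho_n$. All four assumptions hold, but
\[
\sinh\zeta_n=\frac1{n+1}\sum_{k=1}^{n}\sinh(1+\mho_k)\;\longrightarrow\;\tfrac12\sinh2\ne\sinh1\quad\text{a.s.}
\]
No reinterpretation of the noise saves the statement, because it also fails with zero noise (Proposition~\ref{prop:diverge}). The argument in \cite{HL} breaks in the proof of Lemma~3.2, where the noise-free update of $\zeta_n$ is equated with $\zeta_n$. It later invokes a Fej\'er monotonicity that does not follow from nonexpansiveness in norm.

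We prove a corrected statement, Theorem~\ref{thm:main}. It keeps the reflexive space, the arbitrary modulus of convexity and the step-sizes of \cite{HL}, and puts no Lipschitz condition on $\nabla\vartheta$ or $\nabla\vartheta^*$. There are four changes, each prompted by a counterexample:
\begin{enumerate}
\item $\hbar$ must be compatible with $D_\vartheta$ (Proposition~\ref{prop:diverge});
\item the noise is added after $\nabla\vartheta$ is applied (Proposition~\ref{prop:bias});
\item the noise satisfies a summability condition (Example~\ref{ex:noise});
\item in the absence of compactness, the iterates are shown to converge only weakly, and under additional conditions (Proposition~\ref{prop:weak} and Example~\ref{ex:demi}).
\end{enumerate}

The closest proof we know is that of \cite[Theorem~2.13]{CCP}, for separable Hilbert spaces and a different noise hypothesis. It combines the Robbins--Siegmund theorem, convergence of Hilbert-valued martingales, a lemma on real sequences, a countable dense set of fixed points, and Opial's lemma. We keep its quasi-Fej\'er outline, but use probability only to show that three series converge. The rest takes place on a single sample path and treats all fixed points at once, so neither the Robbins--Siegmund theorem nor separability is needed. Several ingredients are borrowed. The energy function is the Fenchel coupling used in \cite{ZMBBG}. The control of a vector martingale by a smooth convex function is in the spirit of Pisier \cite{Pis}. The exit-time argument is a variant of one familiar from gradient methods \cite{BeTs}, and the uniqueness argument for weak limits is Opial's, in its Bregman form \cite{MT}.
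\medskip

Section~\ref{sec:prelim} collects the convex analysis we need. Section~\ref{sec:conv} proves the corrected theorem, Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:conclusion} records what is left open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\X$ is a real reflexive Banach space with dual $(\X^*,\|\cdot\|_*)$.

\begin{Definition}[Legendre function]
A proper lower semicontinuous convex function $\vartheta\colon\X\to(-\infty,+\infty]$ is \emph{Legendre} if it is essentially smooth and essentially strictly convex in the sense of \cite{BBC}. We write $U=\inte(\dom\vartheta)$.
\end{Definition}

We use the following standard facts. The set $U$ is nonempty, $\vartheta$ is continuous and G\^ateaux differentiable on $U$, and $\nabla\vartheta$ is norm-to-weak continuous there. Moreover, $\nabla\vartheta\colon U\to\inte(\dom\vartheta^*)$ is a bijection with inverse $\nabla\vartheta^*$, where $\vartheta^*$ is the Fenchel conjugate \cite[Section~5]{BBC}.

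\begin{Definition}[Bregman distance and Fenchel coupling]
For $x\in\X$, $y,p\in U$ and $u\in\X^*$, set
\[
D_\vartheta(x,y)=\vartheta(x)-\vartheta(y)-\langle\nabla\vartheta(y),x-y\rangle,\qquad
V_p(u)=\vartheta(p)+\vartheta^*(u)-\langle u,p\rangle .
\]
\end{Definition}

Both are nonnegative, $V_p(\nabla\vartheta(y))=D_\vartheta(p,y)$, and each difference $V_p-V_{p'}$ is affine. Also, for $x,y\in U$,
\begin{equation}\label{eq:sym}
D_\vartheta(x,y)\le D_\vartheta(x,y)+D_\vartheta(y,x)=\langle\nabla\vartheta(x)-\nabla\vartheta(y),x-y\rangle .
\end{equation}

\begin{Definition}[Uniform convexity]
We call $\vartheta$ \emph{uniformly convex with modulus} $\delta\colon[0,\infty)\to[0,\infty)$ if $\delta(r)>0$ for $r>0$ and
\[
\vartheta\bigl(\tfrac{x+y}2\bigr)+\delta(\|x-y\|)\le\tfrac12\vartheta(x)+\tfrac12\vartheta(y)\qquad(x,y\in\X).
\]
Its \emph{dual modulus} is the nondecreasing function
\[
\rho(t)=\sup\bigl\{D_{\vartheta^*}(u+e,u):u\in\inte(\dom\vartheta^*),\ \|e\|_*\le t\bigr\}.
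\]
\end{Definition}

The next facts are well known; we include the proofs for completeness.

\begin{Lemma}[Consequences of Uniform Convexity]\label{lem:convex}
Let $\vartheta$ be Legendre and uniformly convex, and put $c_r=2\delta(r)/r$ for $r>0$.
\begin{enumerate}
\item[(a)] If $y\in U$ and $\|x-y\|\ge r$, then $D_\vartheta(x,y)\ge c_r\|x-y\|\ge2\delta(r)$.
\item[(b)] $\nabla\vartheta^*$ is defined and uniformly continuous on all of $\X^*$.
\item[(c)] $\rho(t)\le\sup_{r\ge0}(tr-2\delta(r))$ and $\rho(2t)\le4\rho(t)$.
\item[(d)] For $p\in U$, the sublevel sets of $V_p$ are bounded.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Since $\vartheta(\frac{x+y}2)\ge\vartheta(y)+\frac12\langle\nabla\vartheta(y),x-y\rangle$, uniform convexity gives $D_\vartheta(x,y)\ge2\delta(\|x-y\|)$. Apply this at the point of $[y,x]$ at distance $r$ from $y$, and use that $D_\vartheta(\cdot,y)$ is convex and vanishes at $y$.

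(b) For $u=\nabla\vartheta(y)$, the definition of $\vartheta^*$ gives
\begin{equation}\label{eq:conj}
D_{\vartheta^*}(u+e,u)=\sup_x\bigl\{\langle e,x-y\rangle-D_\vartheta(x,y)\bigr\}.
\end{equation}
By (a), this is finite when $\|e\|_*\le c_1$. Thus $\inte(\dom\vartheta^*)$ contains the open $c_1$-ball about each of its points, and so equals $\X^*$. By (a) and \eqref{eq:sym}, $\|\nabla\vartheta(x)-\nabla\vartheta(y)\|_*<c_r$ implies $\|x-y\|<r$.

(c) The first bound follows from \eqref{eq:conj} and (a). The second follows from
\[
D_{\vartheta^*}(u+2e,u)=D_{\vartheta^*}(u+2e,u+e)+D_{\vartheta^*}(u,u+e)+2D_{\vartheta^*}(u+e,u).
\]

(d) We have $\vartheta\le\vartheta(p)+1$ on a ball of some radius $s>0$ about $p$. Hence $V_p(u)\ge s\|u\|_*-1$.
\end{proof}

Consequently, for all $u,e\in\X^*$ and $p\in U$,
\begin{equation}\label{eq:smooth}
0\le V_p(u+e)-V_p(u)-\langle e,\nabla\vartheta^*(u)-p\rangle\le\rho(\|e\|_*),
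\end{equation}
because the middle expression equals $D_{\vartheta^*}(u+e,u)$.

\begin{Definition}[Martingale-difference noise]
Given a filtration $(\F_n)_{n\ge0}$, an adapted sequence $(\mho_n)_{n\ge1}$ of Bochner integrable $\X^*$-valued random variables is a \emph{martingale difference} if $\E[\mho_{n+1}\mid\F_n]=0$ for all $n\ge0$.
\end{Definition}

\begin{Lemma}[Doob; see \cite{Nev}]\label{lem:doob}
A real martingale bounded below by an integrable random variable converges a.s.\ to a finite limit. A nonnegative submartingale $(Z_m)$ satisfies $\Prob(\sup_mZ_m>1)\le\sup_m\E Z_m$.
\end{Lemma}

\section{Corrected Bregman-SKM Algorithm and Almost-Sure Convergence}\label{sec:conv}

In \eqref{eq:original} an element of $\X^*$ is added to an element of $\X$, so for nonzero noise the two spaces must be identified. The following scheme needs no such identification.

\begin{Definition}[Bregman-SKM iteration with dual noise]
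Let $\hbar(U)\subset U$. From a given point $\zeta_0\in U$, define
\begin{equation}\label{eq:dual}
\zeta_{n+1}=\nabla\vartheta^*\bigl((1-\alpha_n)\nabla\vartheta(\zeta_n)+\alpha_n[\nabla\vartheta(\hbar(\zeta_n))+\mho_{n+1}]\bigr).
\end{equation}
The \emph{Bregman residual} is $\Res_n=D_\vartheta(\zeta_n,\hbar(\zeta_n))$.
\end{Definition}

The schemes \eqref{eq:original} and \eqref{eq:dual} agree when the noise vanishes, and when $\vartheta=\frac12\|\cdot\|^2$ on a Hilbert space. The assumptions of \cite{HL} are:
\begin{itemize}
\item[(A1)] $\hbar\colon\X\to\X$ is nonexpansive (that is, $1$-Lipschitz) and $\Fix(\hbar)\ne\emptyset$.
\item[(A2)] $\vartheta$ is a uniformly convex Legendre function.
\item[(A3)] $\alpha_n\in(0,1)$, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
\item[(A4)] $(\mho_n)$ is a martingale difference with $\E[\|\mho_{n+1}\|_*^2\mid\F_n]<\infty$ a.s.
\end{itemize}
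We replace the last one and add a compatibility condition:
\begin{itemize}
\item[(A4$'$)] $(\mho_n)$ is a martingale difference with $\sum_n\E[\rho(\alpha_n\|\mho_{n+1}\|_*)\mid\F_n]<\infty$ a.s.
\item[(A5)] $\hbar(U)\subset U$, the set $F=\Fix(\hbar)\cap U$ is nonempty, and
\[
D_\vartheta(p,\hbar(x))\le D_\vartheta(p,x)\qquad(p\in F,\ x\in U).
\]
\end{itemize}
If $\delta(r)\ge\kappa r^q$ with $\kappa>0$ and $q\ge2$, Lemma~\ref{lem:convex}(c) shows that the sum in (A4$'$) is finite whenever
\begin{equation}\label{eq:power}
\sum_n\alpha_n^{q'}\,\E\bigl[\|\mho_{n+1}\|_*^{q'}\mid\F_n\bigr]<\infty,\qquad q'=\frac q{q-1}.
\end{equation}
For $q=2$ this follows from (A3) and a uniform bound on the conditional variances, which is the bound used in the proofs of \cite{HL}.

For the iteration \eqref{eq:dual}, write
\begin{gather*}
u_n=\nabla\vartheta(\zeta_n),\qquad v_n=\nabla\vartheta(\hbar(\zeta_n)),\qquad w_n=(1-\alpha_n)u_n+\alpha_nv_n,\\
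\varsigma_n=\nabla\vartheta^*(w_n),\qquad e_n=\alpha_n\mho_{n+1},\qquad\rho_n=\rho(\|e_n\|_*).
\end{gather*}
Thus $u_{n+1}=w_n+e_n$, and $\varsigma_n$ is the noise-free update of $\zeta_n$. By the continuity properties of the gradients and Pettis's measurability theorem, $\zeta_n,u_n,v_n$ and $\varsigma_n$ are strongly $\F_n$-measurable.

\begin{Lemma}[Pathwise Decrease]\label{lem:step}
Assume \textup{(A2)}, \textup{(A3)} and \textup{(A5)}, and put
$b_n=(1-\alpha_n)D_\vartheta(\varsigma_n,\zeta_n)+\alpha_nD_\vartheta(\varsigma_n,\hbar(\zeta_n))$. For every $p\in F$,
\begin{equation}\label{eq:step}
V_p(u_{n+1})+b_n\le V_p(u_n)+\langle e_n,\varsigma_n-p\rangle+\rho_n .
\end{equation}
\end{Lemma}

\begin{proof}
The function $V_p-V_{\varsigma_n}$ is affine and $V_{\varsigma_n}(w_n)=0$. Together with (A5), this gives
\[
V_p(w_n)=(1-\alpha_n)V_p(u_n)+\alpha_nV_p(v_n)-b_n\le V_p(u_n)-b_n .
\]
Now apply \eqref{eq:smooth} with $u=w_n$ and $e=e_n$.
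\end{proof}

\begin{Lemma}[Convergence of the Noise Series]\label{lem:noise}
Assume \textup{(A1)--(A3)}, \textup{(A4$'$)} and \textup{(A5)}, and fix $z\in F$. Almost surely, the series
\[
\sum_n\rho_n,\qquad\sum_n\langle e_n,\varsigma_n-z\rangle,\qquad\sum_ne_n
\]
converge, the last one in the norm of $\X^*$.
\end{Lemma}

\begin{proof}
We may assume $\E\sum_n\rho_n<\infty$. Indeed, multiply $\mho_{n+1}$ by the indicator of the $\F_n$-event $\{\sum_{k\le n}\E[\rho_k\mid\F_k]\le K\}$. The new noise is a martingale difference with $\E\sum_n\rho_n\le K$, and the noise and iterates are unchanged on an event whose probability tends to $1$ as $K\to\infty$. This settles the first series.

We note one integrability fact. If $x$ is an $\F_n$-measurable random vector and $\langle e_n,x\rangle$ has an integrable lower bound, then $\langle e_n,x\rangle$ is integrable with conditional mean zero. To see this, observe that its positive and negative parts have equal conditional means on $\{\|x\|\le K\}$, and let $K\to\infty$.

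Summing \eqref{eq:step} gives
\[
\sum_{k<n}\langle e_k,\varsigma_k-z\rangle\ge-V_z(u_0)-\sum_{k=0}^\infty\rho_k ,
\]
and the right side is integrable. By induction and the fact just noted, the left side is a martingale. It converges a.s.\ by Lemma~\ref{lem:doob}.

For the third series, fix $n$ and $\lambda=2^j$ with $j\in\mathbb N$, and set
\[
Z_m=V_z\Bigl(\nabla\vartheta(z)+\lambda\sum_{k=n}^{m-1}e_k\Bigr)\ge0\qquad(m\ge n).
\]
Then $Z_n=0$. By \eqref{eq:smooth} and Lemma~\ref{lem:convex}(c), $Z_{m+1}-Z_m$ is the sum of a term $\langle e_m,x\rangle$, with $x$ $\F_m$-measurable, and a remainder in $[0,\lambda^2\rho_m]$. By induction, $(Z_m)$ is a submartingale with $\E Z_m\le\lambda^2\sum_{k\ge n}\E\rho_k$. The set $\{V_z\le1\}$ contains $\nabla\vartheta(z)$ and has finite diameter $R$ by Lemma~\ref{lem:convex}(d). Hence
\[
\Prob\Bigl(\sup_{m\ge n}\Bigl\|\sum_{k=n}^{m-1}e_k\Bigr\|_*>\frac R\lambda\Bigr)\le\Prob\Bigl(\sup_{m\ge n}Z_m>1\Bigr)\le\lambda^2\sum_{k\ge n}\E\rho_k .
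\]
Letting $n\to\infty$ and then $j\to\infty$ shows that the partial sums are a.s.\ Cauchy.
\end{proof}

Recall that $\mathrm{Id}-\hbar$ is \emph{demiclosed at zero} if $x_k\rightharpoonup x$ and $\|x_k-\hbar(x_k)\|\to0$ imply $x=\hbar(x)$.

\begin{Theorem}[Almost-Sure Convergence]\label{thm:main}
Assume \textup{(A1)--(A3)}, \textup{(A4$'$)} and \textup{(A5)}. Almost surely, the iterates \eqref{eq:dual} have the following properties.
\begin{enumerate}
\item[(i)] $\|\zeta_n-\hbar(\zeta_n)\|\to0$ and $D_\vartheta(\zeta_n,\hbar(\zeta_n))\to0$.
\item[(ii)] $(\zeta_n)$ is bounded. If it has a norm-convergent subsequence, in particular if $\dim\X<\infty$, then it converges in norm to a point of $F$.
\item[(iii)] If $\mathrm{Id}-\hbar$ is demiclosed at zero and $\nabla\vartheta^*$ is weakly sequentially continuous, then $(\zeta_n)$ converges weakly to a point of $F$.
\end{enumerate}
\end{Theorem}

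\begin{proof}
Fix a sample path on which the series of Lemma~\ref{lem:noise} converge. For every $p\in F$, the series
\[
\sum_n\langle e_n,\varsigma_n-p\rangle=\sum_n\langle e_n,\varsigma_n-z\rangle+\Bigl\langle\sum_ne_n,z-p\Bigr\rangle
\]
converges too. By \eqref{eq:step}, the nonnegative sequence $V_p(u_n)+\sum_{k<n}b_k$ is the sum of a nonincreasing sequence and a convergent one. Therefore
\begin{equation}\label{eq:fejer}
\sum_nb_n<\infty,\qquad\text{and}\qquad V_p(u_n)=D_\vartheta(p,\zeta_n)\ \text{converges for every }p\in F.
\end{equation}
Since $V_z(v_n)\le V_z(u_n)$, Lemma~\ref{lem:convex}(a),(d) shows that $(\zeta_n)$, $(u_n)$ and $(v_n)$ are bounded. Let $C=\sup_n\|u_n-v_n\|_*$.

(i) Put $r_n=\|\zeta_n-\hbar(\zeta_n)\|$, fix $\varepsilon>0$, and let $I=\{n:r_n\ge2\varepsilon\}$. For $n\in I$, the point $\varsigma_n$ is at distance at least $\varepsilon$ from $\zeta_n$ or from $\hbar(\zeta_n)$, so $b_n\ge2\delta(\varepsilon)\min\{\alpha_n,1-\alpha_n\}$. As $\alpha_n\to0$, we get $\sum_{n\in I}\alpha_n<\infty$. Since $\sum_n\alpha_n=\infty$, for each $n$ there is a first index $m=m(n)\ge n$ outside $I$, and
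\[
\|u_m-u_n\|_*\le C\sum_{k\in I,\;k\ge n}\alpha_k+\Bigl\|\sum_{k=n}^{m-1}e_k\Bigr\|_*\longrightarrow0\qquad(n\to\infty).
\]
Lemma~\ref{lem:convex}(b) gives $\|\zeta_m-\zeta_n\|\to0$. By nonexpansiveness,
\[
r_n\le r_m+2\|\zeta_m-\zeta_n\|\le2\varepsilon+o(1).
\]
Hence $r_n\to0$, and $\Res_n\le Cr_n\to0$ by \eqref{eq:sym}.

(ii) Let $(\zeta_{n_k})$ converge in norm. By reflexivity we may assume $u_{n_k}\rightharpoonup u$. For $p=\nabla\vartheta^*(u)\in U$, inequality \eqref{eq:sym} gives
\[
D_\vartheta(p,\zeta_{n_k})\le\langle u-u_{n_k},p-\zeta_{n_k}\rangle\to0 .
\]
So $\zeta_{n_k}\to p$ by Lemma~\ref{lem:convex}(a), and $p\in F$ by (i). Now \eqref{eq:fejer} yields $D_\vartheta(p,\zeta_n)\to0$, whence $\zeta_n\to p$.

(iii) Let $u,u'$ be weak limits of subsequences of $(u_n)$. The corresponding subsequences of $(\zeta_n)$ converge weakly to $p=\nabla\vartheta^*(u)$ and $p'=\nabla\vartheta^*(u')$, which lie in $F$ by (i) and demiclosedness. The sequence $\langle u_n,p-p'\rangle$ differs from $V_{p'}(u_n)-V_p(u_n)$ by a constant, so it converges. Thus $\langle u-u',p-p'\rangle=0$. By \eqref{eq:sym} and Lemma~\ref{lem:convex}(a), $p=p'$, and so $u=u'$. Reflexivity now gives $u_n\rightharpoonup u$, and therefore $\zeta_n\rightharpoonup p$.
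\end{proof}

For the original scheme we obtain the following. Proposition~\ref{prop:bias} shows that it extends to no other finite uniformly convex Legendre function.

\begin{Corollary}[Hilbert-Space Case]\label{cor:hilbert}
Let $\X=\X^*$ be a Hilbert space and let $\vartheta\colon\X\to\R$ have an affine gradient. Assume \textup{(A1)--(A4)} and $\sum_n\alpha_n^2\E[\|\mho_{n+1}\|^2\mid\F_n]<\infty$ a.s. Then, almost surely, the iterates \eqref{eq:original} converge weakly to a fixed point of $\hbar$ and $\Res_n\to0$.
\end{Corollary}

\begin{proof}
Here \eqref{eq:original} reads $\zeta_{n+1}=(1-\alpha_n)\zeta_n+\alpha_n(\hbar(\zeta_n)+\mho_{n+1})$, which is \eqref{eq:dual} for $\frac12\|\cdot\|^2$. For that function both gradients are the identity, $\rho(t)=t^2/2$, and (A5) follows from (A1). Demiclosedness holds by the classical computation: if $x_k\rightharpoonup x$ and $\|x_k-\hbar(x_k)\|\to0$, then
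\[
\|x-\hbar(x)\|^2=\lim_k\bigl(\|x_k-\hbar(x)\|^2-\|x_k-x\|^2\bigr)\le0 .
\]
So Theorem~\ref{thm:main}(i),(iii) applies. The linear part $A$ of $\nabla\vartheta$ is norm-to-weak continuous, hence bounded, and \eqref{eq:sym} gives $\Res_n\le\|A\|\,\|\zeta_n-\hbar(\zeta_n)\|^2\to0$.
\end{proof}

\begin{example}[Entropy on the Simplex]
Identify the affine hull of the probability simplex with a vector space by translation, and use the $\ell^1$ norm. The negative entropy satisfies (A2) with $\delta(r)=r^2/8$, by Pinsker's inequality. A column-stochastic matrix with a strictly positive invariant distribution satisfies (A1), and satisfies (A5) by the data-processing inequality. Under (A3) and martingale-difference noise of bounded conditional variance, \eqref{eq:dual} therefore converges a.s.\ to an invariant distribution.
\end{example}

\section{Counterexamples: Geometry, Noise and Infinite Dimension}\label{sec:counter}

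We first show that (A5) cannot be omitted. In this example $\vartheta$ is smooth and strongly convex, and there is no noise.

\begin{Proposition}[Divergence without Noise]\label{prop:diverge}
In the Euclidean plane let
\[
\vartheta(x,y)=\cosh x+\cosh y,\qquad\hbar(x,y)=\tfrac23(-x-y,\;x-y),
\]
and let $\alpha_n=1/(n+2)$, $\mho_n=0$ and $\zeta_0=(2000,2400)$. Then \textup{(A1)--(A4)} and \textup{(A4$'$)} hold, but the common iterates of \eqref{eq:original} and \eqref{eq:dual} satisfy $\|\zeta_n\|\to\infty$ and $\Res_n\to\infty$.
\end{Proposition}

\begin{proof}
The map $\hbar$ is a rotation multiplied by $2\sqrt2/3<1$. Since $\nabla^2\vartheta\succeq\mathrm{Id}$, (A2) holds with $\delta(r)=r^2/8$. The assumptions on the steps and the noise are clear.

Both $\hbar$ and $\nabla\vartheta$ commute with the quarter turn $Q(x,y)=(y,-x)$. Put $(x_n,y_n)=Q^n\zeta_n$. We prove by induction that
\begin{equation}\label{eq:cone}
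x_n\ge100(n+20),\qquad1.1\,x_n\le y_n\le1.4\,x_n .
\end{equation}
This holds for $n=0$. Assume it for $n$, drop that index, and denote the next pair by $(x',y')$. With $c=\frac23(x+y)$, the update is
\begin{align*}
\sinh x'&=(1-\alpha)\sinh y-\alpha\sinh\bigl(\tfrac23(y-x)\bigr),\\
\sinh y'&=\alpha\sinh c-(1-\alpha)\sinh x .
\end{align*}
In particular $x'\le y$ and $y'\le c$. For lower bounds we use $\sinh(s-t)\le e^{-t}\sinh s$, valid for $t\ge0$. Since $\alpha\le\frac12$ and $\frac23(y-x)\le y-1$,
\[
\sinh x'\ge\tfrac12(1-e^{-1})\sinh y\ge e^{-2}\sinh y\ge\sinh(y-2).
\]
Let $\theta=e^{-x/100}$. By \eqref{eq:cone}, $\theta\le\alpha\le\frac12$ and $x\le c-0.4x$, so
\[
\sinh y'\ge(\theta-\theta^{40})\sinh c\ge\theta^2\sinh c\ge\sinh(c-x/50).
\]
Finally, \eqref{eq:cone} gives $\frac87y\le c\le\frac{14}{11}y$. Therefore
\[
1.1\,x'\le1.1\,y\le\bigl(\tfrac87-\tfrac1{50}\bigr)y\le y'\le\tfrac{14}{11}y\le1.4(y-2)\le1.4\,x',
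\]
and $x'\ge1.1x-2\ge x+100$. This proves \eqref{eq:cone}. Hence $\|\zeta_n\|\to\infty$, and
\[
\Res_n\ge\tfrac12\|\zeta_n-\hbar(\zeta_n)\|^2\ge\tfrac12\bigl(1-\tfrac{2\sqrt2}3\bigr)^2\|\zeta_n\|^2\to\infty.\qedhere
\]
\end{proof}

The $\alpha_n$-weighted averages of $\Res_n$ also tend to infinity, so the residual bound \cite[Theorem~4.3]{HL} fails as well. The next result shows that (A5) and bounded noise do not repair the scheme \eqref{eq:original}.

\begin{Proposition}[Bias of the Original Scheme]\label{prop:bias}
Let $\X=\X^*$ be a Hilbert space, let $\vartheta\colon\X\to\R$ satisfy \textup{(A2)}, and suppose that $\nabla\vartheta$ is not affine. There are a constant map $\hbar$, step-sizes and bounded i.i.d.\ noise satisfying \textup{(A1)--(A5)} for which, almost surely, the iterates \eqref{eq:original} converge in norm to a point outside $\Fix(\hbar)$ and $\liminf_n\Res_n>0$.
\end{Proposition}

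\begin{proof}
A norm-to-weak continuous map that preserves midpoints is affine. So there are $c,h\in\X$ with
\[
\bar u:=\tfrac12\nabla\vartheta(c+h)+\tfrac12\nabla\vartheta(c-h)\ne\nabla\vartheta(c).
\]
Take $\hbar\equiv c$, $\alpha_n=1/(n+2)$, and $\mho_n=\pm h$ with independent fair signs. Then
\[
(n+1)\nabla\vartheta(\zeta_n)=\nabla\vartheta(\zeta_0)+\sum_{k=1}^n\nabla\vartheta(c+\mho_k).
\]
By the strong law of large numbers for the signs, $\nabla\vartheta(\zeta_n)\to\bar u$ a.s. Hence $\zeta_n\to\nabla\vartheta^*(\bar u)\ne c$, and Lemma~\ref{lem:convex}(a) gives $\liminf_n\Res_n>0$.
\end{proof}

\begin{example}[Sharpness of the Noise Condition]\label{ex:noise}
Let $\X=\ell^q$ with $2\le q<\infty$ and $\vartheta=\frac1q\|\cdot\|^q$. Clarkson's inequality gives (A2) with $\delta(r)=\frac1q(r/2)^q$. Take $\hbar=\mathrm{Id}$, $\zeta_0=0$ and $\mho_{n+1}=\pm\sigma_nf_n$, where $\sigma_n\ge0$, the signs are independent and fair, and $(f_n)$ is the unit vector basis of $\ell^{q'}$. The iterates \eqref{eq:dual} satisfy
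\[
\|\zeta_n\|^q=\|u_n\|_*^{q'}=\sum_{k<n}(\alpha_k\sigma_k)^{q'},
\]
so they are bounded exactly when \eqref{eq:power} holds. Assumption (A4), however, holds for every choice of $(\sigma_n)$.
\end{example}

Genel and Lindenstrauss \cite{GL} showed that KM iterates with constant step-size need not converge in norm. We need an example under (A3). It uses their extension method and the Gaussian curve of Bauschke and Tung \cite{BT}.

\begin{Proposition}[Failure of Norm Convergence]\label{prop:weak}
Let $\X=L^2(\R)$, $\vartheta=\frac12\|\cdot\|^2$ and $\mho_n=0$. There are a map $\hbar$ satisfying \textup{(A1)} and \textup{(A5)}, and a point $\zeta_0$, such that the iterates fail to converge in norm for every choice of step-sizes satisfying \textup{(A3)}.
\end{Proposition}

\begin{proof}
The smooth curve $\gamma(t)=\pi^{-1/4}\exp(-(\,\cdot-2t)^2/2)$ satisfies $\langle\gamma(t),\gamma(t')\rangle=e^{-(t-t')^2}$. Thus $\|\gamma(t)\|=1$, $\|\gamma''(t)\|^2=12$, and $\|\gamma(t)-\gamma(t')\|$ increases with $|t-t'|$. Also $\gamma(t)\rightharpoonup0$ as $t\to\infty$.

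Let $s(t)=e^{-t}/10$. Since $t\mapsto t+s(t)$ is $1$-Lipschitz on $[0,\infty)$, the assignment
\[
\hbar(0)=0,\qquad\hbar(\gamma(t))=\gamma(t+s(t))\quad(t\ge0)
\]
is nonexpansive. By the Kirszbraun--Valentine theorem \cite{Val}, a nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. Fix such an extension; it satisfies (A1), and hence (A5). Let $\zeta_0=\gamma(0)$.

Define $t_0=0$, $s_n=s(t_n)$ and $t_{n+1}=t_n+\alpha_ns_n$. Then $t_n\to\infty$, since $\sum_n\alpha_n=\infty$. From $s_{n+1}=s_ne^{-\alpha_ns_n}\le s_n-\frac12\alpha_ns_n^2$ we get $\sum_n\alpha_ns_n^2\le\frac15$. Taylor's formula at $t_{n+1}$ gives
\[
\bigl\|(1-\alpha_n)\gamma(t_n)+\alpha_n\gamma(t_n+s_n)-\gamma(t_{n+1})\bigr\|\le\tfrac{\sqrt{12}}2\alpha_n(1-\alpha_n)s_n^2\le2\alpha_ns_n^2 .
\]
Each map $(1-\alpha_n)\mathrm{Id}+\alpha_n\hbar$ is nonexpansive, so summing these errors yields $\|\zeta_n-\gamma(t_n)\|\le\frac25$ for all $n$. A norm limit of $(\zeta_n)$ would have norm at least $\frac35$ because $\|\gamma(t_n)\|=1$, and at most $\frac25$ because $\gamma(t_n)\rightharpoonup0$.
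\end{proof}

\begin{example}[Demiclosedness Cannot Be Omitted]\label{ex:demi}
Keep $\hbar$ and $(\zeta_n)$ from Proposition~\ref{prop:weak}, and let $d(x)$ be the distance from $x$ to $\Fix(\hbar)$. The distance from $\zeta_n$ to each fixed point is nonincreasing. Hence $d(\zeta_n)$ is nonincreasing and $\|\zeta_m-\zeta_n\|\le2d(\zeta_n)$ for $m\ge n$. As $(\zeta_n)$ is not Cauchy, $d_\infty=\lim_nd(\zeta_n)>0$.

Equip $L^2(\R)\times\R$ with the norm $\max\{\|x\|,|t|\}$, and set
\[
\vartheta(x,t)=\tfrac12(\|x\|^2+t^2),\qquad
T(x,t)=\bigl(\hbar(x),\ \operatorname{median}\{-d(x),t,d(x)\}\bigr).
\]
Then $T$ is nonexpansive, $\Fix(T)=\Fix(\hbar)\times\{0\}$, (A2) and (A5) hold, and $\nabla\vartheta^*$ is bounded and linear. The noise-free iterates from $(\zeta_0,d_\infty)$ are $(\zeta_n,d_\infty)$, and none of their weak cluster points is fixed by $T$.
\end{example}

\section{Conclusion and Future Directions}\label{sec:conclusion}

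Neither conclusion of \cite[Theorem~3.3]{HL} follows from (A1)--(A4). With dual noise, (A4$'$) and (A5), the residual conclusion holds in every reflexive space and the convergence conclusion holds in every finite-dimensional one (Theorem~\ref{thm:main}). In infinite dimensions norm convergence can fail even in a Hilbert space. Two questions are not settled here.
\medskip

\noindent\textsc{Weak Continuity:} We do not know whether the weak sequential continuity of $\nabla\vartheta^*$ can be removed from Theorem~\ref{thm:main}(iii).
\medskip

\noindent\textsc{Residual Rates:} Our proof is qualitative. It would be useful to have last-iterate bounds for $\Res_n$ in terms of $\delta$ and $\rho$ under the corrected assumptions.

\begin{thebibliography}{99}

\bibitem{BBC} H.~H. Bauschke, J.~M. Borwein and P.~L. Combettes, \emph{Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces}, Commun. Contemp. Math. \textbf{3} (2001), 615--647.

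\bibitem{BT} H.~H. Bauschke and T.~T. Tung, \emph{Ces\`aro means of firmly nonexpansive iterates need not converge strongly}, arXiv:2605.25491 (2026).

\bibitem{BeTs} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Gradient convergence in gradient methods with errors}, SIAM J. Optim. \textbf{10} (2000), 627--642.

\bibitem{BC} M. Bravo and R. Cominetti, \emph{Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds}, SIAM J. Control Optim. \textbf{62} (2024), 191--219.

\bibitem{CR} Y. Censor and S. Reich, \emph{Iterations of paracontractions and firmly nonexpansive operators with applications to feasibility and optimization}, Optimization \textbf{37} (1996), 323--339.

\bibitem{CP} P.~L. Combettes and J.-C. Pesquet, \emph{Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping}, SIAM J. Optim. \textbf{25} (2015), 1221--1248.

\bibitem{CCP} D. Cortild, C. Cartis and J. Peypouquet, \emph{Stochastic Krasnoselskii--Mann iterations: convergence without uniformly bounded variance}, arXiv:2604.22581 (2026).

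\bibitem{GL} A. Genel and J. Lindenstrauss, \emph{An example concerning fixed points}, Israel J. Math. \textbf{22} (1975), 81--86.

\bibitem{HL} S. Hashemi Sababe and E. Lotfali Ghasab, \emph{Stochastic Krasnosel'skii--Mann iterations in Banach spaces with Bregman distances}, arXiv:2506.08031 (2025).

\bibitem{KT} F. Kohsaka and W. Takahashi, \emph{Block iterative methods for a finite family of relatively nonexpansive mappings in Banach spaces}, Fixed Point Theory Appl. (2007), Article ID 21972.

\bibitem{Kra} M.~A. Krasnosel'skii, \emph{Two remarks on the method of successive approximations}, Uspekhi Mat. Nauk \textbf{10} (1955), 123--127.

\bibitem{Mann} W.~R. Mann, \emph{Mean value methods in iteration}, Proc. Amer. Math. Soc. \textbf{4} (1953), 506--510.

\bibitem{MT} S. Matsushita and W. Takahashi, \emph{Weak and strong convergence theorems for relatively nonexpansive mappings in Banach spaces}, Fixed Point Theory Appl. (2004), no.~1, 37--47.

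\bibitem{Nev} J. Neveu, \emph{Discrete-Parameter Martingales}, North-Holland, Amsterdam, 1975.

\bibitem{Pis} G. Pisier, \emph{Martingales with values in uniformly convex spaces}, Israel J. Math. \textbf{20} (1975), 326--350.

\bibitem{Val} F.~A. Valentine, \emph{A Lipschitz condition preserving extension for a vector function}, Amer. J. Math. \textbf{67} (1945), 83--93.

\bibitem{ZMBBG} Z. Zhou, P. Mertikopoulos, N. Bambos, S. Boyd and P. Glynn, \emph{On the convergence of mirror descent beyond stochastic convex programming}, SIAM J. Optim. \textbf{30} (2020), 687--716.

\bibitem{UBB} \emph{A universal Banach--Bregman framework for stochastic iterations: unifying stochastic mirror descent, learning and LLM training}, arXiv:2509.14216 (2025).

\end{thebibliography}

\end{document}
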